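\documentclass[onecolumn,10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dk}{\mathsf D}
\newcommand{\Hk}{\mathsf H}
\newcommand{\dualHk}{\mathsf H^\perp}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{\large\bf Entropic duality of channels from a controlled shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-dimensional classical-quantum channel $W$ with $d$ inputs has a dual channel $W^\perp$. Renes showed that, for uniform inputs, a conditional entropy of $W$ and the dual entropy of $W^\perp$ add up to $\log d$.
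Here we derive this identity from one short calculation, that of the conditional entropy of a product state after a controlled shift.
The proof uses no prior uncertainty relation, recovery channel, or semidefinite program.
It covers the smooth min- and max-entropies, the entropies defined by any divergence with the monotonicity, normalization, and null-subspace properties, and the duals of these entropies.
The null-subspace property is absent from the original list of assumptions. The original proof relies on it, all the original examples have it, and the identity can fail without it.
\end{abstract}

\section{Introduction}

Complementarity ties what the receiver of a quantum channel learns about one basis to what the environment learns about the conjugate basis.
In \emph{Duality of channels and codes}~\cite{renes17}, Renes makes this tradeoff exact for a classical-input channel $W$ and its dual $W^\perp$.
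His Theorem~2 states that, for $d$ equally likely inputs,
\begin{align}
\label{eq:main}
\Hk(W)+\dualHk(W^\perp)=\log d\,,
\end{align}
where $\Hk$ is a divergence-based or smooth conditional entropy and $\dualHk$ is its dual.
This identity, and the lemma on tripartite states behind it, drive the applications of that paper to capacities, polarization, randomness extraction, and EXIT functions.

The original proof treats \eqref{eq:main} as two inequalities.
The lower bound is quoted from the uncertainty relations of \cite{renesboileau,tomamichelrenner,ccyz}.
The upper bound takes four lemmas, one for each type of entropy, and the smooth max-entropy requires a semidefinite program.
Renes later gave a concise self-contained treatment, used for two R\'enyi instances of the identity~\cite[Appendix A]{renes24}.
It begins by constructing, from explicit Kraus operators, a channel which undoes the conjugate measurement.

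Here we observe that the states in the problem all arise in the same way: A register, either blank or maximally mixed, is shifted by an amount read coherently from the conditioning system.
Undoing the shift leaves a product state, and the conditional entropy can then be read off.
This one calculation gives \eqref{eq:main} directly as an equality, and gives it with $\Hk$ and $\dualHk$ in either order.
The smooth entropies then need no argument of their own, because the smooth min-entropy comes from a divergence and the smooth max-entropy is its dual.

Section~\ref{sec:prelim} fixes the setting, which is finite-dimensional, and the three properties we ask of a divergence.
These are the hypotheses of the uncertainty relation of Coles \emph{et al.}~\cite{ccyz} on which the original proof depends.
The list printed in \cite{renes17} replaces one of them by a weaker property, under which \eqref{eq:main} can fail.
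Appendix~\ref{app:axioms} gives a counterexample and determines exactly when the identity holds under that list.
Section~\ref{sec:dual} contains the statement, Theorem~\ref{thm:main}, and its proof.
Section~\ref{sec:codes} deduces the version for linear codes, and Section~\ref{sec:discussion} traces the ingredients to earlier work.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Mathematical setup}

All systems have finite dimension, and logarithms are to base two.
We write $\mu$ for the maximally mixed state, $U^*$ for the adjoint of $U$, and $\psi$ for $\ketbra\psi$. Marginals are indicated by subscripts.

The standard basis $\{\ket z\}$ of a $d$-dimensional register is labelled by $\mathbb Z_q^m$, where $d=q^m$.
Single channels need only $m=1$ and $q=d$; larger $m$ is for codes.
With $\omega$ a primitive $q$th root of unity, the conjugate basis and the shift operators are
\begin{align}
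\ket{\tilde x}=\tfrac1{\sqrt d}\sum_z\omega^{x\cdot z}\ket z\qquad\text{and}\qquad X^a\ket z=\ket{z+a}\,.
\end{align}
To \emph{dephase} a register in a basis is to erase its off-diagonal entries in that basis.
Since $X^a\ket{\tilde x}=\omega^{-a\cdot x}\ket{\tilde x}$, dephasing in the conjugate basis is the same as applying a uniformly random shift.
Dephasing an element of either basis in the other gives $\mu$.

\subsection{Entropies and their duals}

A \emph{divergence} is a function $\Dk(\rho,\sigma)$ of a state $\rho$ and a positive semidefinite operator $\sigma$ with the following properties, which are (a)--(c) of \cite{ccyz}:
\begin{enumerate}
\item Monotonicity: $\Dk(\cE(\rho),\cE(\sigma))\leq\Dk(\rho,\sigma)$ for every quantum channel $\cE$,
\item Normalization: $\Dk(\rho,c\sigma)=\Dk(\rho,\sigma)-\log c$ whenever $c>0$,
\item Null subspaces: $\Dk(\rho\oplus0,\sigma\oplus\sigma')=\Dk(\rho,\sigma)$ whenever $\sigma'\geq0$.
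\end{enumerate}
By monotonicity, $\Dk$ is unchanged by any channel that can be reversed, such as a unitary or the addition of an independent system.
Hence, if a state $\nu$ is proportional to a projector of rank $r$, then
\begin{align}
\label{eq:flat}
\Dk(\nu\otimes\theta,\id\otimes\tau)=\Dk(\nu\otimes\theta,r\nu\otimes\tau)=\Dk(\theta,\tau)-\log r\,.
\end{align}
The first equality is our only use of the third property.

A divergence defines two conditional entropies,
\begin{align}
\Hk_\downarrow(A|B)_\rho=-\Dk(\rho_{AB},\id_A\otimes\rho_B)\qquad\text{and}\qquad
\Hk_\uparrow(A|B)_\rho=-\inf_{\tau}\Dk(\rho_{AB},\id_A\otimes\tau_B)\,,
\end{align}
where $\tau$ ranges over states.
The dual of an entropy $\Hk$ is $\dualHk(A|B)_\rho=-\Hk(A|C)_\rho$, for $\rho_{ABC}$ a purification of $\rho_{AB}$. Thus $(\dualHk)^\perp=\Hk$.
We call an entropy \emph{admissible} if it is $\Hk_\downarrow$ or $\Hk_\uparrow$ for some divergence, or the dual of one of these.
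Should infinite values occur, an identity like \eqref{eq:main} is read with one entropy moved to the other side.

Admissible entropies are unchanged by unitaries on $A$, isometries on $B$, and the addition of an independent system to $B$.
For $\Hk_\downarrow$ and $\Hk_\uparrow$ this is monotonicity used in both directions, and it shows that the choice of purification is immaterial.
The duals inherit the property, since these operations affect $\rho_{AC}$ only by operations of the same kinds.
We write $\Hk(Z_A|B)$ or $\Hk(X_A|B)$ for $\Hk(A|B)$ evaluated after dephasing $A$ in the standard or conjugate basis, respectively.

Every divergence named in \cite{renes17} has the null-subspace property.
For the relative entropy and the Petz, sandwiched, maximal, and reversed sandwiched R\'enyi divergences, the defining trace splits over the two blocks, and the second contributes zero.
For the hypothesis-testing divergence, the test can be taken to vanish on the second block.

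The smooth entropies are admissible as well.
Fix $0\leq\eps<1$ and let $F(\rho,\rho')=\tr[(\sqrt\rho\,\rho'\sqrt\rho)^{1/2}]$ be the fidelity.
As in \cite{tcr}, the ball $\cB_\eps(\rho)$ consists of all $\rho'\geq0$ with $\tr[\rho']\leq1$ and $F(\rho,\rho')^2\geq1-\eps^2$.
By definition, $H_{\min}^\eps(A|B)_\rho$ is the supremum of all $\lambda$ such that $\rho'_{AB}\leq2^{-\lambda}\id_A\otimes\tau_B$ for some $\rho'\in\cB_\eps(\rho)$ and some state $\tau$.
It is therefore the entropy $\Hk_\uparrow$ of the smooth max-relative entropy (cf.\ \cite{datta}),
\begin{align}
D_{\max}^\eps(\rho,\sigma)=\inf\{\lambda:\rho'\leq2^\lambda\sigma\text{ for some }\rho'\in\cB_\eps(\rho)\}\,.
\end{align}
Normalization is immediate.
Monotonicity holds because channels preserve order and trace and do not decrease fidelity.
For null subspaces, a feasible $\rho'$ for $(\rho,\sigma)$ gives the feasible $\rho'\oplus0$ for $(\rho\oplus0,\sigma\oplus\sigma')$.
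Conversely, the upper left block of a feasible operator for the second pair is feasible for the first, since fidelity with $\rho\oplus0$ depends on that block alone.
Finally, the smooth max-entropy satisfies $H_{\max}^\eps(A|B)_\rho=-H_{\min}^\eps(A|C)_\rho$ for pure $\rho_{ABC}$~\cite[Definition 14 and Lemma 16]{tcr}.
We use this only to identify the dual of $H_{\min}^\eps$ by its usual name.

\section{Dual channels}
\label{sec:dual}

\subsection{Definition and the entropic relation}

Let $W$ be a classical-quantum (CQ) channel taking $z$ to a state $\varphi_z$ of $B$, purified by $\ket{\varphi_z}_{BD}$.
In terms of the isometry $V\ket z=\ket z_C\ket{\varphi_z}_{BD}$, the dual channel of \cite{renes17} is
\begin{align}
W^\perp(x)=\tr_B\big[V\ketbra{\tilde x}V^*\big]\,.
\end{align}
Let $\Hk(W)$ denote the entropy of a uniformly random input to $W$ conditioned on the output.

\begin{theorem}[{Renes \cite[Theorem 2]{renes17}}]
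\label{thm:main}
For every CQ channel $W$ with $d$ inputs and every admissible entropy $\Hk$,
\begin{align}
\Hk(W)+\dualHk(W^\perp)=\log d\,.
\end{align}
\end{theorem}

As in \cite{renes17}, both channels are obtained from the single state
\begin{align}
\ket\psi_{ABCD}=\tfrac1{\sqrt d}\sum_z\ket z_A\otimes V\ket z=\tfrac1{\sqrt d}\sum_x\ket{\widetilde{-x}}_A\otimes V\ket{\tilde x}\,.
\end{align}
The two expansions show that $\Hk(W)=\Hk(Z_A|B)_\psi$ and $\dualHk(W^\perp)=\dualHk(X_A|CD)_\psi$.
Since $C$ holds a copy of $z$, the theorem is the case $E=B$, $F=CD$ of the next statement, which is \cite[Lemma 1]{renes17} for admissible entropies.

\begin{lemma}
\label{lem:equality}
Let $\ket\psi_{AEF}=\sum_z\ket z_A\ket{\psi_z}_{EF}$ be a pure state such that the operators $\tr_E[\psi_z]$ have mutually orthogonal supports. Then, for every admissible $\Hk$,
\begin{align}
\label{eq:equality}
\Hk(Z_A|E)_\psi+\dualHk(X_A|F)_\psi=\log d\,.
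\end{align}
\end{lemma}

\subsection{The entropy of a controlled shift}

Let $\{P_z\}$ be orthogonal projectors on a system $B$ which sum to the identity. Define the associated pinching and controlled shift by
\begin{align}
\cP(\tau)=\sum_zP_z\tau P_z\qquad\text{and}\qquad N=\sum_zX_A^z\otimes P_z\,.
\end{align}
For a state $\theta$ of $B$, set
\begin{align}
\Gamma_\downarrow(\theta)=\Dk(\theta,\cP(\theta))\qquad\text{and}\qquad
\Gamma_\uparrow(\theta)=\inf_{\tau=\cP(\tau)}\Dk(\theta,\tau)\,,
\end{align}
the infimum being over block-diagonal states.

\begin{lemma}
\label{lem:shift}
Let $(\Hk,\Gamma)$ be either $(\Hk_\downarrow,\Gamma_\downarrow)$ or $(\Hk_\uparrow,\Gamma_\uparrow)$, and let $\rho_{AB}=N(\nu_A\otimes\theta_B)N^*$. Then
\begin{align}
\Hk(A|B)_\rho=
\begin{cases}
-\Gamma(\theta)&\text{if }\nu=\ketbra0\,,\\
\log d-\Gamma(\theta)&\text{if }\nu=\mu\,.
\end{cases}
\end{align}
\end{lemma}

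\begin{proof}
A nontrivial shift has zero diagonal. Therefore $\rho_B=\cP(\theta)$, and dephasing $A$ in the standard basis takes
\begin{align}
N^*(\id\otimes\tau)N=\sum_{z,z'}X^{z'-z}\otimes P_z\tau P_{z'}
\end{align}
to $\id\otimes\cP(\tau)$. This dephasing fixes $\nu\otimes\theta$. By monotonicity and \eqref{eq:flat},
\begin{align}
\label{eq:key}
\Dk(\rho,\id\otimes\tau)\geq\Dk(\nu\otimes\theta,\id\otimes\cP(\tau))=\Dk(\theta,\cP(\tau))-\log\operatorname{rank}\nu\,.
\end{align}
Equality holds for block-diagonal $\tau$, since then $\id\otimes\tau$ commutes with $N$.
Take $\tau=\cP(\theta)$ for $\Hk_\downarrow$, and the infimum over $\tau$ for $\Hk_\uparrow$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equality}]
Let $\Hk$ be $\Hk_\downarrow$ or $\Hk_\uparrow$. We prove \eqref{eq:equality} for $\dualHk$ and then for $\Hk$.
By the support condition, $\psi_{AE}$ is already dephased in the standard basis of $A$. So $Z_A$ and $A$ are interchangeable when conditioning on $E$.

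First let $F$ control the shift.
Choose projectors $P_z$ on $F$ which sum to the identity and satisfy $P_z\ket{\psi_z}=\ket{\psi_z}$, and put $\ket\theta_{EF}=\sum_z\ket{\psi_z}$.
Then $\ket\psi=N\ket0\ket\theta$, so that $\psi_{AF}=N(\ketbra0\otimes\theta_F)N^*$.
Dephasing $A$ in the conjugate basis is a random shift, which commutes with $N$, and so it merely replaces $\ketbra0$ by $\mu$.
Comparing the two cases of Lemma~\ref{lem:shift} gives
\begin{align}
\label{eq:first}
\Hk(X_A|F)_\psi=\log d+\Hk(A|F)_\psi=\log d-\dualHk(Z_A|E)_\psi\,.
\end{align}

Now let $AE$ control the shift of a new register $R$, with projectors $P_x=\ketbra{\tilde x}_A\otimes\id_E$.
The pure state $\ket\xi=N\ket0_R\ket\psi$ records the outcome $X_A$ in $R$, so Lemma~\ref{lem:shift} gives
\begin{align}
\label{eq:coherence}
\dualHk(X_A|F)_\psi=\dualHk(R|F)_\xi=-\Hk(R|AE)_\xi=\Gamma(\psi_{AE})\,.
\end{align}
In $\Gamma_\downarrow$, the second argument of the divergence is $\cP(\psi_{AE})=\mu_A\otimes\psi_E$.
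In $\Gamma_\uparrow$, the infimum can be restricted to the block-diagonal states $\mu_A\otimes\tau_E$.
Indeed, dephasing $A$ in the standard basis fixes $\psi_{AE}$ and takes every block-diagonal $\tau_{AE}$ to that form.
In both cases, normalization turns \eqref{eq:coherence} into
\begin{align}
\label{eq:second}
\dualHk(X_A|F)_\psi=\log d-\Hk(Z_A|E)_\psi\,.
\end{align}
Together, \eqref{eq:first} and \eqref{eq:second} cover every admissible entropy.
\end{proof}

For $\Dk=D_{\max}^\eps$, equation \eqref{eq:second} is the identity with $H_{\min}^\eps(Z_A|E)$, and \eqref{eq:first} is the one with $H_{\max}^\eps(Z_A|E)$.

\section{Codes and channels}
\label{sec:codes}

The relations for syndromes and messages in \cite[Theorem 3]{renes17} follow from Lemma~\ref{lem:equality}, much as they do there.
Let $q$ be prime and $M$ an invertible $n\times n$ matrix over $\mathbb F_q$.
Write $Mz^n=(\hat z,\bar z)$, with syndrome $\hat z\in\mathbb F_q^{n-k}$ and message $\bar z\in\mathbb F_q^k$.
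For $n$ uses of a CQ channel with inputs in $\mathbb F_q$, and any input distribution $p$, let
\begin{align}
\label{eq:Psi}
\ket\Psi=\sum_{z^n}\sqrt{p(z^n)}\,\ket{\hat z}_{\hat A}\ket{\bar z}_{\bar A}\ket{z^n}_{C^n}\ket{\varphi_{z^n}}_{B^nD^n}\,.
\end{align}
Denote the outcomes of measuring $\hat A$ in the two bases by $\hat Z$ and $\hat X$, and likewise for $\bar A$.

\begin{corollary}
For $\ket\Psi$ in \eqref{eq:Psi} and every admissible $\Hk$,
\begin{align}
\Hk(\bar Z|B^n\hat Z)_\Psi+\dualHk(\bar X|C^nD^n)_\Psi&=k\log q\qquad\text{and}\\
\Hk(\hat Z|B^n)_\Psi+\dualHk(\hat X|C^nD^n\bar X)_\Psi&=(n-k)\log q\,.
\end{align}
\end{corollary}

\begin{proof}
The first equation is Lemma~\ref{lem:equality} with $(A,E,F)=(\bar A,\hat AB^n,C^nD^n)$, because discarding $C^n$ dephases $\hat A$.

For the second, let $\ket{\Psi'}$ be \eqref{eq:Psi} with the factor $\ket{\bar z}_{\bar A}$ deleted. It has the same marginal on $\hat AB^n$.
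Measuring $\bar X$ in $\Psi$ gives a uniform outcome $\bar x$ and leaves $\Psi'$, apart from phases $\omega^{-\bar x\cdot\bar z}$ which a unitary on $C^n\bar X$ removes.
After that $\bar X$ is independent of the rest, so $\dualHk(\hat X|C^nD^n\bar X)_\Psi=\dualHk(\hat X|C^nD^n)_{\Psi'}$.
Now apply Lemma~\ref{lem:equality} to $\Psi'$ with $(A,E,F)=(\hat A,B^n,C^nD^n)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have obtained entropic channel duality, for all admissible entropies, from the single estimate \eqref{eq:key} and two choices of the controlling system.
The identity is due to Renes~\cite{renes17}, and its von Neumann case goes back to Renes and Boileau~\cite{renesboileau}.

The individual ingredients also have precedents.
The quantity $\Gamma$ is a measure of coherence.
Its link to conditional entropy, the first case of Lemma~\ref{lem:shift}, appears for the relative entropy and the fidelity in work of Coles~\cite[Theorem 1]{coles}, and for R\'enyi, min-, and max-entropies in \cite{zhu,liu}.
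For the relative entropy, the second case is the known expression of coherence as a Holevo quantity (see \cite{marvian}).
Dephasing in the other basis, as we do after \eqref{eq:coherence}, is how the uncertainty inequality is derived in \cite{cyz,ccyz}, and the states $\mu_A\otimes\tau_E$ occur in the upper bounds of \cite{renes17}.

The closest relative of \eqref{eq:first} is \cite[Appendix A]{renes24}, which also uses a copy of $z$ and block-diagonal reference states.
Its recovery channel works for any two mutually unbiased bases.
For the Fourier pair which defines the dual channel, the conjugate dephasing commutes with the controlled shift, and no recovery is needed.

The saving in the present proof comes from recognizing $\Hk(A|F)$, $\Hk(X_A|F)$, and $\Hk(R|AE)$ as instances of one exact formula, valid under assumptions weak enough to include $D_{\max}^\eps$.
That formula replaces both the quoted uncertainty relations and the four upper-bound lemmas of \cite{renes17}.
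We have not revisited the further arguments by which that paper passes from the identity to polarization and EXIT functions.

\begin{thebibliography}{99}
\bibitem{renes17} J.~M. Renes, ``Duality of channels and codes'', IEEE Trans. Inf. Theory \textbf{64}, 577 (2018), arXiv:1701.05583.
\bibitem{renesboileau} J.~M. Renes and J.-C. Boileau, ``Conjectured strong complementary information tradeoff'', Phys. Rev. Lett. \textbf{103}, 020402 (2009).
\bibitem{tomamichelrenner} M. Tomamichel and R. Renner, ``Uncertainty relation for smooth entropies'', Phys. Rev. Lett. \textbf{106}, 110506 (2011).
\bibitem{ccyz} P.~J. Coles, R. Colbeck, L. Yu, and M. Zwolak, ``Uncertainty relations from simple entropic properties'', Phys. Rev. Lett. \textbf{108}, 210405 (2012), arXiv:1112.0543.
\bibitem{renes24} J.~M. Renes, ``Tight lower bound on the error exponent of classical-quantum channels'' (2024), arXiv:2407.11118.
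\bibitem{tcr} M. Tomamichel, R. Colbeck, and R. Renner, ``Duality between smooth min- and max-entropies'', IEEE Trans. Inf. Theory \textbf{56}, 4674 (2010), arXiv:0907.5238.
\bibitem{datta} N. Datta, ``Min- and max-relative entropies and a new entanglement monotone'', IEEE Trans. Inf. Theory \textbf{55}, 2816 (2009).
\bibitem{coles} P.~J. Coles, ``Unification of different views of decoherence and discord'', Phys. Rev. A \textbf{85}, 042103 (2012), arXiv:1110.1664.
\bibitem{zhu} H. Zhu, M. Hayashi, and L. Chen, ``Coherence and entanglement measures based on R\'enyi relative entropies'' (2017), arXiv:1706.00390.
\bibitem{liu} Y. Liu, Q. Zhao, and X. Yuan, ``Quantum coherence via conditional entropy'' (2017), arXiv:1712.02732.
\bibitem{marvian} I. Marvian and R.~W. Spekkens, ``How to quantify coherence: Distinguishing speakable and unspeakable notions'' (2016), arXiv:1602.08049.
\bibitem{cyz} P.~J. Coles, L. Yu, and M. Zwolak, ``Relative entropy derivation of the uncertainty principle with quantum side information'' (2011), arXiv:1105.4865.
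\end{thebibliography}

\appendix
\section{The null-subspace property}
\label{app:axioms}

The assumptions printed in \cite[\S2.2]{renes17} are monotonicity, normalization, $\Dk(\rho,\rho)=0$, and dominance, meaning $\Dk(\rho,\sigma')\leq\Dk(\rho,\sigma)$ for $\sigma'\geq\sigma$.
The lower bound there is taken from \cite[Theorem 1]{ccyz}, which assumes the null-subspace property.

The printed assumptions alone do not suffice.
The function $\Dk(\rho,\sigma)=-\log\tr[\sigma]$ satisfies all four, but it gives $\Hk(A|B)=\log d$ and $\dualHk(A|B)=-\log d$ for every state.
The left side of \eqref{eq:main} is then zero.
Our proof shows exactly what remains true.

\begin{prop}
Suppose only that $\Dk$ satisfies monotonicity and normalization, and let $\Hk$ be $\Hk_\downarrow$ or $\Hk_\uparrow$.
For $\psi$ as in Lemma~\ref{lem:equality} and a $d$-dimensional register $R$,
\begin{align}
\Hk(RA|E)_{\ketbra0\otimes\psi}+\dualHk(X_A|F)_\psi=\log d\,.
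\end{align}
Hence \eqref{eq:equality} holds for this $\Hk$ and $\psi$ if and only if $\Hk(RA|E)_{\ketbra0\otimes\psi}=\Hk(A|E)_\psi$.
\end{prop}

\begin{proof}
Repeat the derivation of \eqref{eq:second}, omitting the last equality in \eqref{eq:key}.
Each divergence $\Dk(\psi_{AE},\tau_{AE})$ is thereby replaced by $\Dk(\ketbra0_R\otimes\psi_{AE},\id_R\otimes\tau_{AE})$.
The reduction to $\tau_{AE}=\mu_A\otimes\tau_E$, with $\tau_E=\psi_E$ for $\Hk_\downarrow$, is unaffected. Normalization then gives the claim.
\end{proof}

So under the printed assumptions, the identity holds precisely when adjoining a blank register to $Z_A$ does not change its conditional entropy.

\end{document}
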